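# VeriBO: The Price of Trusting a Belief in Noisy Bayesian Optimization, for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A belief about the location of the optimum should make Bayesian optimization (BO) cheaper when it is right, at a limited cost when it is wrong. We determine which such guarantees are possible for cumulative regret under noise. A belief is expressed as a budget $B(x)$ for the regret against each candidate $x$. For every kernel, $N$ candidates and $T$ queries, we show that a budget can be met if and only if an experimenter who already knows the objective could verify it within that budget. For budgets of at least $\log(NT)$, the equivalence loses a factor $O(\sqrt{\log(NT)})$, and this loss cannot be improved. It extends the Pareto regret frontier from independent arms to all kernels, and to all symmetric convex classes of objectives. The frontier is attained by one algorithm, VeriBO, which reads the budget once before the run. Up to the same factor, a fixed landscape therefore reproduces the worst-case guarantees of any method that consults a language model in the loop. For Matérn-$\nu$ kernels in dimension $d$, we solve the criterion. Up to logarithms, beating the minimax regret by a factor $g$ when the belief is right costs a factor $g^{\nu/(\nu+d)}$ when it is wrong.

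## 1 Introduction

When BO tunes a neurostimulator or a running process, observations are noisy and every poor query has a cost. An expert or a large language model (LLM) can often say where good settings probably lie. The practitioner must then decide how far to trust this advice.

HapBO (Giroux et al., 2026) compiles the advice once into a landscape $\pi:\mathcal X\to[0,1]$ and a trust level $\alpha$, and multiplies the acquisition function by $1-\alpha+\alpha\pi$. Its analysis of noisy GP-UCB exposes a dilemma. Static trust can cause linear cumulative regret (their Proposition 3). Decaying trust restores the usual bound, but that bound shows no gain even for a perfect belief. The authors leave the choice of trust, and the reduction of the damage from misleading beliefs, to future work.

We ask the question behind this dilemma: over all algorithms, how much can be gained from a belief, and what must be risked in return? Our contributions are as follows.

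**(i)** We characterize the achievable regret budgets for every kernel. The criterion involves only posterior variances of fixed designs, with no reference to learning or adaptivity (Theorem 1). Its $\sqrt{\log(NT)}$ gap is sharp (Proposition 1).

**(ii)** We give an algorithm, VeriBO, that attains the whole frontier from a landscape fixed before the run. This proves a worst-case form of the elicit-once thesis of HapBO (Corollary 1).

**(iii)** For every kernel, we bound regret by the information gain of only those candidates that the belief ranks at least as high as the optimum (Corollary 2).

**(iv)** For Matérn kernels, we reduce the criterion to a packing inequality and obtain the exchange rate between gain and risk (Theorem 2, Corollary 3).

## 2 Related Work

**Prior-guided BO.** $\pi$-BO (Hvarfner et al., 2022), $\alpha$-$\pi$BO (Guay-Hottin et al., 2025) and HapBO weight an acquisition function by a belief. The available guarantees show that an upper bound for the unweighted method survives. Hennig et al. (2026) prove savings from informative priors in multi-fidelity best-arm identification. Our result concerns cumulative regret and includes a converse for all algorithms.

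**Regret frontiers.** Koolen (2013) studied unequal regret guarantees in prediction with experts. The closest work is Lattimore (2015). For independent arms, he showed that the achievable budgets are, up to constants, those with $B_i\ge\min\{T,\sum_{j\ne i}T/B_j\}$ for all $i$. Related trade-offs arise when adapting to smoothness or dimension (Hadiji, 2019; Zhu and Nowak, 2022; Liu and Singh, 2023). To our knowledge, the frontier over locations was not known for general kernels, or for Matérn kernels. Correlation changes the problem, because a candidate can be assessed by querying other candidates. Our Matérn converse combines Lattimore's argument with the bump construction of Scarlett et al. (2017). The matching designs use local polynomial approximation, a familiar tool in this setting (see Lee and Javidi, 2025).

**Experimental design for bandits.** The cost of verifying an instance governs its asymptotic regret (Graves and Lai, 1997; Lattimore and Szepesvári, 2017). Wagenmaker et al. (2021) use designs that balance regret and variance in finite time. Decision–estimation coefficients describe the single worst-case regret of convex classes, up to factors involving $\log N$ (Foster et al., 2022; Chen et al., 2024). This overlaps with our special case of a constant budget. Our estimator follows Camilleri et al. (2021), and its form for general convex classes rests on the duality behind optimal recovery (Donoho, 1994). The new step is a single design that respects all the unequal budgets for all plausible objectives at once (Lemmas 2 and 3).

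## 3 Methodology

### 3.1 Beliefs as regret budgets

Let $\mathcal X$ contain $N\ge2$ candidates, let $T\ge2$, and put $L=\log(NT)$. The objective lies in the unit ball $\mathcal F$ of the reproducing kernel Hilbert space (RKHS) of a kernel with $k(x,x)\le1$. We write $\|\cdot\|$ for its norm.

At round $t$, a policy chooses a distribution $p_t$ on $\mathcal X$ from its history and private randomness. It queries $x_t\sim p_t$ and observes $y_t=f(x_t)+\xi_t$, with independent $\xi_t\sim N(0,1)$. Write $f(p)=\sum_zp(z)f(z)$ and $\Delta_f=\max f-f$. The regret against $x$ is

$$R_T(x;f)=\sum_{t=1}^T\big(f(x)-f(p_t)\big).$$

When $x$ is optimal, its expectation is the usual expected cumulative regret.

**Definition 1 (achievable budget).** A budget $B:\mathcal X\to[1,\infty)$ is *achievable* if some policy satisfies

$$\mathbb E_f\big[R_T(x;f)^+\big]\le B(x)\qquad\text{for all }x\in\mathcal X,\ f\in\mathcal F.$$

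Trusting a belief means assigning small budgets where $\pi$ is large. The positive part prevents a policy from offsetting a failed run with a lucky one. The policy may consult an expert or an LLM at every round, provided the replies depend on $f$ only through the observations.

### 3.2 Verifiable budgets

For a nonnegative measure $n$ on $\mathcal X$, define

$$\sigma_n(x,x')=\max\Big\{g(x)-g(x'):\ \|g\|^2+\sum_zn(z)g(z)^2\le1\Big\}.\tag{1}$$

This is the Gaussian process (GP) posterior standard deviation of $f(x)-f(x')$ after $n(z)$ observations at each $z$.

**Definition 2 (verifiable budget).** A budget $B$ is *verifiable* if, for every $f\in\mathcal F$, there is a distribution $p$ such that for all $x,x'$,

$$\Delta_f(p)\le\varepsilon(x),\qquad \sigma_{Tp}(x,x')\le\varepsilon(x)+\varepsilon(x'),\qquad\text{where }\varepsilon=\Delta_f+B/T.\tag{2}$$

The design $p$ is chosen with full knowledge of $f$. The first inequality says that $T$ queries from $p$ stay within every budget. The second says that these queries resolve every comparison, up to the gaps and budgets of the two candidates.

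### 3.3 The VeriBO loop

VeriBO takes a verifiable budget $B$. Set $m=\lceil16L\rceil$ and $\mathcal C_0=\mathcal F$. In phase $j=0,1,\dots$, put

$$s_j=\frac{2^j}{8T},\qquad \tau_j=\frac{B}{Ts_j},\qquad \varepsilon_j^f=\Delta_f+\tau_j,$$

and perform four steps.

1. **Choose tolerances.** Find $(\hat f,a)\in\mathcal C_j\times\mathcal X$ minimizing $\varepsilon_j^{\hat f}(a)$. Set $\hat\varepsilon=\varepsilon_j^{\hat f}$.

2. **Choose a design.** Find a distribution $p$ satisfying
$$\sigma_{Tp}(x,x')\le6s_j\big(\hat\varepsilon(x)+\hat\varepsilon(x')\big)\quad\text{for all }x,x',\tag{3}$$
$$f(x)-f(p)\le\tau_j(x)\quad\text{for all }x\text{ and all }f\in\mathcal C_j.\tag{4}$$

3. **Query.** Draw $m$ blocks of $\ell_j=\lceil10^6Ts_j^2\rceil$ independent queries from $p$. Let $\hat D(x,x')$ be a median of the block averages of $T\psi_{x,x'}(x_t)y_t$. Here $\psi_{x,x'}(z)$ is the posterior covariance of $f(x)-f(x')$ and $f(z)$ under the design $Tp$.

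4. **Update.** Let $\mathcal C_{j+1}$ consist of the $f\in\mathcal C_j$ such that
$$|f(x)-f(x')-\hat D(x,x')|\le\tfrac1{40}\big(\hat\varepsilon(x)+\hat\varepsilon(x')\big)\quad\text{for all }x,x'.$$

The run stops after $T$ queries, possibly within a phase. If $\mathcal C_{j+1}$ is empty, the remaining queries are arbitrary. Step 1 consists of $N$ convex programs, and Step 2 is a convex feasibility problem.

### 3.4 Theory guarantees

**Achievability and verifiability coincide.** For every kernel and every $B\ge L$, Theorem 1 gives, with a universal constant $C$,

$$B\text{ achievable}\ \Longrightarrow\ 10B\text{ verifiable},\qquad B\text{ verifiable}\ \Longrightarrow\ C\sqrt L\,B\text{ achievable}.$$

The main difficulty is to show that Step 2 is feasible. Distrusted candidates are estimated only coarsely, so a design that looks cheap under an estimate of $f$ may greatly exceed the smallest budget.

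**One elicitation suffices.** For any policy there is a fixed budget with which VeriBO matches that policy's worst-case regret against every candidate simultaneously. The loss is a factor $O(\sqrt L)$ and an additive $O(L^{3/2})$ (Corollary 1).

Appendix A contains the formal statements and proofs.

## 4 Results

### 4.1 A belief localizes the information gain

Let $\gamma_\star$ be the information gain of the set $\{x:\pi(x)\ge\pi(x^\star)\}$, where $x^\star$ is the optimum. For any $\eta\ge1$, VeriBO can guarantee regret

$$O\Big(L\big(\eta+T(1+\gamma_\star)/\eta\big)\Big)$$

without knowing $\gamma_\star$ (Corollary 2). The parameter $\eta$ sets the trust. The choice $\eta=\sqrt T$ gives $O(L(1+\gamma_\star)\sqrt T)$. For the worst belief, this is the order of the usual RKHS bound for unshaped GP-UCB, up to logarithms. It improves as the belief ranks the optimum higher. The linear misplaced-trust term of the static multiplier is absent.

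### 4.2 The price of trust for Matérn kernels

Let $\mathcal N(S,\rho)$ be the largest number of points of $S$ at pairwise distance at least $\rho$, and let $b=\min B$. For Matérn-$\nu$ kernels and $b\ge\max\{L,\sqrt T\}$, Theorem 2 reduces the frontier, up to a factor $O(L)$, to

$$\mathcal N\big(\{B\le u\},(u/T)^{1/\nu}\big)\le1+\frac{bu}{T}\qquad\text{for all }u\in[b,T].\tag{5}$$

The smallest budget thus pays for checking all the other regions.

On a fine grid, the minimax regret has order $R_0=T^{(\nu+d)/(2\nu+d)}$ up to logarithms. Corollary 3 gives the optimal trade-off to the same precision:

$$\text{regret }R_0/g\text{ if the belief is right},\qquad \text{regret }R_0\,g^{\nu/(\nu+d)}\text{ if it is wrong}.$$

If the believed region is a cube of volume $v$, the largest available gain is $g=v^{-\nu/(2\nu+d)}$, as long as $R_0/g\ge\sqrt T$. The converse applies to all policies. No decay schedule, test of the belief or learned trust level can therefore obtain a polynomial gain while keeping the minimax rate.

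### 4.3 Dependence on the kernel

Dimension alone does not determine the price of trust. With $D+1$ independent arms, budgets $b$ on one arm and $r\le T/6$ on the others are verifiable only if $br\ge DT/12$. For another kernel of rank $D$, one candidate can have budget $1$ while all the others keep $\sqrt{DT}$ (Proposition 2).

## 5 Conclusion and future work

A belief can be trusted to the extent that the resulting budgets can be verified. This holds for every kernel, and a landscape compiled before the run is enough to attain the frontier.

Some limitations remain. VeriBO knows the horizon, the kernel and the norm bound, and its constants have not been tuned for practice. The comparison with in-loop methods concerns worst-case cumulative regret against each candidate, so such methods may still do better on particular objectives. Finally, one could require the budget $B(x)$ only when $x$ is optimal. Our Matérn converse holds under this weaker requirement, but we do not characterize it for general kernels.

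## A Theory

### A.1 The frontier for every kernel

The main theorem does not need a Hilbert norm.

**Assumption 1 (objective class).** The set $\mathcal F\subseteq[-1,1]^{\mathcal X}$ is compact and convex, and $\mathcal F=-\mathcal F$. The norm $\|\cdot\|$ on $E=\operatorname{span}\mathcal F$ has unit ball $\mathcal F$, and the maximum in (1) is over $g\in E$.

We use three properties of $\sigma$.

**(S1)** If $n'\ge cn$ with $0<c\le1$, then $\sigma_{n'}\le\sigma_n/\sqrt c$. This is immediate from (1).

**(S2)** For $u\ge0$, the set $\{n:\sigma_n(x,x')\le u\}$ is closed and convex. It is defined by the inequalities $(g(x)-g(x'))^2\le u^2(\|g\|^2+\sum_zn(z)g(z)^2)$, $g\in E$, each affine in $n$.

**(S3)** There are a linear functional $\Lambda$ on $E$ and a function $\psi=\psi_{x,x'}$ such that, for all $g\in E$,

$$g(x)-g(x')=\Lambda(g)+T\sum_zp(z)\psi(z)g(z),\qquad \|\Lambda\|_*^2+T\sum_zp(z)\psi(z)^2\le\sigma_{Tp}(x,x')^2.$$

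To see this, embed $E$ diagonally in the $\ell_2$-sum of $E$ and $L^2(Tp)$, and extend $g\mapsto g(x)-g(x')$ by Hahn–Banach. This defines $\psi$ in Step 3 for general classes.

For a kernel with feature map $\phi$, put $\Sigma_p=\sum_zp(z)\phi(z)\phi(z)^\top$. One can then take $\Lambda=(I+T\Sigma_p)^{-1}(\phi(x)-\phi(x'))$ and $\psi(z)=\Lambda^\top\phi(z)$, the posterior covariance.

**Theorem 1 (regret frontier).** *Under Assumption 1, let $B:\mathcal X\to[1,\infty)$.*

*(a) If $B$ is achievable, then $10B$ is verifiable.*

*(b) If $B$ is verifiable, then VeriBO is well defined. For each $f\in\mathcal F$, with probability at least $1-1/T$,*

$$R_T(x;f)\le4000\sqrt m\,B(x)+14m\sqrt{B(x)}\qquad\text{for all }x.$$

*Hence $C(\sqrt L\,B+L\sqrt B)$ is achievable for a universal $C$. This is at most $2C\sqrt L\,B$ when $B\ge L$.*

*Proof of (a).* Fix $f\in\mathcal F$ and run a policy achieving $B$ on $h=f/2$. Put $\bar p=T^{-1}\sum_tp_t$ and $p=\mathbb E_h\bar p$. The bound $\mathbb E_hR_T(x;h)\le B(x)$ gives $f(x)-f(p)\le2B(x)/T$. This implies the first inequality of (2) for $10B$.

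Fix $x,x'$, and let $g$ attain the maximum defining $\sigma_{Tp}(x,x')$. Both $h_\pm=(f\pm g)/2$ lie in $\mathcal F$. The chain rule, applied to the whole run including its private randomness, gives

$$\mathrm{KL}(\mathbb P_h\,\|\,\mathbb P_{h_\pm})=\frac T8\sum_zp(z)g(z)^2\le\frac18.$$

By Pinsker's inequality, both total variation distances are at most $1/4$. By Markov's inequality under $h_\pm$, each of the events

$$R_T(x;h_+)\le5B(x),\qquad R_T(x';h_-)\le5B(x')$$

fails with $\mathbb P_h$-probability at most $1/5+1/4<1/2$. So some run satisfies both. Adding the two inequalities cancels $g(\bar p)$ and leaves

$$g(x)-g(x')\le2f(\bar p)-f(x)-f(x')+10\big(B(x)+B(x')\big)/T.$$

Since $f(\bar p)\le\max f$, the second inequality of (2) holds for $10B$. ∎

For part (b), consider a phase $j$ that starts with $\mathcal C_j\ne\emptyset$. This set is compact and convex. We drop the index $j$ where possible and write

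$$\beta^f=\min_x\varepsilon^f(x),\qquad \hat\beta=\hat\varepsilon(a)=\min_{f\in\mathcal C_j}\beta^f>0.$$

A completed phase has $\ell_j\le T$, so $s_j\le10^{-3}$. Every phase that starts therefore has $s\le1$. Applying (2) to $sh$, we obtain for each $h\in\mathcal F$ a distribution $p'$ with

$$\Delta_h(p')\le\beta^h,\qquad \sigma_{Tp'}(x,x')\le s\big(\varepsilon^h(x)+\varepsilon^h(x')\big)\quad\text{for all }x,x'.\tag{6}$$

The next three lemmas hold whatever values have been observed.

**Lemma 1 (narrow confidence sets).** *There is $w:\mathcal X\to[0,\infty)$ such that, for all $f,f'\in\mathcal C_j$ and all $x,x'$,*

$$|(f-f')(x)-(f-f')(x')|\le w(x)+w(x'),\qquad w\le\varepsilon^f/4.\tag{7}$$

*Moreover,*

$$\varepsilon^f\le\tfrac54\big(\beta^f+\varepsilon^{f'}\big),\qquad \hat\varepsilon\le\tfrac52\varepsilon^{f'}.\tag{8}$$

*Proof.* We first show that (7) implies (8). Let $z$ minimize $\varepsilon^f$. Then

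$$\begin{aligned}\varepsilon^f(x)&=\Delta_f(z)+f(z)-f(x)+\tau(x)\\&\le\beta^f+f'(z)-f'(x)+\tau(x)+w(z)+w(x)\\&\le\beta^f+\varepsilon^{f'}(x)+\tfrac14\beta^f+\tfrac14\varepsilon^{f'}(x).\end{aligned}$$

Taking $f=\hat f$ and using $\hat\beta\le\varepsilon^{f'}(x)$ gives the second part of (8).

We prove (7) by induction. In phase $0$, take $w=2$, which is valid because $\tau_0=8B\ge8$. After phase $j$, Step 4 gives the first part of (7) with $w=\hat\varepsilon/20$. For $f\in\mathcal C_{j+1}\subseteq\mathcal C_j$, (8) gives $w\le\varepsilon_j^f/8\le\varepsilon_{j+1}^f/4$. ∎

Let $\mathcal Q$ be the set of distributions satisfying (3). By (S2) it is compact and convex. The tolerances $\hat\varepsilon$ may be much finer than those of another plausible objective. The next lemma shows that this objective can still afford them.

**Lemma 2 (common tolerances are affordable).** *For each $f\in\mathcal C_j$ there is $p\in\mathcal Q$ with $\Delta_f(p)\le\beta^f/2$.*

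*Proof.* Put $\theta=\hat\beta/\beta^f\in(0,1]$ and $h=(1-\theta)\hat f+\theta f$. Let

$$c=(1-\theta)\max\hat f+\theta\max f-\max h\ge0,$$

so that $\Delta_h+c=(1-\theta)\Delta_{\hat f}+\theta\Delta_f$. By (8),

$$\varepsilon^h+c=(1-\theta)\hat\varepsilon+\theta\varepsilon^f\le(1-\theta)\hat\varepsilon+\tfrac54\hat\beta+\tfrac54\theta\hat\varepsilon\le\tfrac52\hat\varepsilon.$$

Take $p'$ from (6) for this $h$. Then $\sigma_{Tp'}(x,x')\le\frac52s(\hat\varepsilon(x)+\hat\varepsilon(x'))$, and

$$\theta\Delta_f(p')\le\Delta_h(p')+c\le\varepsilon^h(a)+c\le\tfrac52\hat\beta.$$

Thus $\Delta_f(p')\le\frac52\beta^f$. Let $p$ give weight $1/5$ to $p'$ and weight $4/5$ to a maximizer of $f$. Then $\Delta_f(p)\le\beta^f/2$. Since $\frac52\sqrt5<6$, (S1) gives $p\in\mathcal Q$. ∎

**Lemma 3 (one design meets all budgets).** *Some $p\in\mathcal Q$ satisfies (4).*

*Proof.* Apply the minimax theorem to $\mathcal Q$ and the convex hull of the affine maps

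$$p\mapsto f(x)-f(p)-\tau(x),\qquad x\in\mathcal X,\ f\in\mathcal C_j.$$

Both sets are nonempty, compact, convex and finite-dimensional. Since $\mathcal C_j$ is convex, terms of a convex combination with the same $x$ can be merged. So it suffices to show that, for every distribution $q$ and every family $f_x\in\mathcal C_j$, some $p\in\mathcal Q$ has

$$G(p):=\sum_xq(x)\big[f_x(x)-f_x(p)-\tau(x)\big]\le0.$$

Let $\bar f=\sum_xq(x)f_x\in\mathcal C_j$. Then

$$G(p)=\sum_xq(x)(f_x-\bar f)(x)+\Delta_{\bar f}(p)-\sum_xq(x)\varepsilon^{\bar f}(x).$$

Let $o$ minimize $w$. Since $\sum_xq(x)(f_x-\bar f)(o)=0$, (7) gives

$$\sum_xq(x)(f_x-\bar f)(x)\le\sum_xq(x)\big(w(x)+w(o)\big)\le\tfrac12\sum_xq(x)\varepsilon^{\bar f}(x).$$

Hence $G(p)\le\Delta_{\bar f}(p)-\beta^{\bar f}/2$. Lemma 2, applied to $\bar f$, supplies $p\in\mathcal Q$ making this nonpositive. ∎

*Proof of Theorem 1(b).* Lemma 3 shows that VeriBO is well defined. Let $f$ be the true objective.

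*Step 1 (estimation).* Condition on the history before a completed phase. Fix $x,x'$ and put $\sigma=\sigma_{Tp}(x,x')$. The variables $Z_t=T\psi(x_t)y_t$ are independent and identically distributed within the phase. By (S3) and $\mathbb E[y_t^2\mid x_t]\le2$,

$$|\mathbb EZ_t-(f(x)-f(x'))|\le\sigma,\qquad \mathbb EZ_t^2\le2T\sigma^2.$$

By Chebyshev's inequality, a block average is within $\sigma\sqrt{8T/\ell_j}$ of $\mathbb EZ_t$ with probability at least $3/4$. By Hoeffding's inequality, the median is within that distance except with probability $e^{-m/8}\le(NT)^{-2}$. In that case, (3) and $s_j\le10^{-3}$ bound the total error by

$$6(1+\sqrt8)10^{-3}\big(\hat\varepsilon(x)+\hat\varepsilon(x')\big)\le\tfrac1{40}\big(\hat\varepsilon(x)+\hat\varepsilon(x')\big).$$

There are at most $N^2$ pairs and $T$ completed phases. So with probability at least $1-1/T$, the objective $f$ belongs to every $\mathcal C_j$.

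*Step 2 (regret).* On this event, (4) bounds the regret against $x$ in each round of phase $j$ by $\min\{2,\tau_j(x)\}$. The phase has at most $m+\min\{T,10^6mTs_j^2\}$ rounds. Using $\min\{2,\tau\}\le\sqrt{2\tau}$ for the first $m$ of them,

$$R_T(x;f)\le m\sum_{j\ge0}4\sqrt{B(x)}\,2^{-j/2}+B(x)\sum_{j\ge0}\min\{s_j^{-1},10^6ms_j\}.$$

The first term is at most $14m\sqrt{B(x)}$. The last sum splits into two geometric series, each at most $2000\sqrt m$. Finally, $R_T\le2T$ always, so the failure event adds at most $2$ to $\mathbb E[R_T^+]$. ∎

**Corollary 1 (one elicitation suffices).** *Given any policy, put $B(x)=\max\{L,\sup_{f\in\mathcal F}\mathbb E_f[R_T(x;f)^+]\}$. VeriBO with input $10B$ achieves $C\sqrt L\,B$, for a universal $C$.*

*Proof.* The given policy achieves $B$. Apply Theorem 1(a), then Theorem 1(b). ∎

### A.2 Layered designs and information gain

Define $\sigma_n(x)$ as in (1), with $g(x)$ in place of $g(x)-g(x')$. Then $\sigma_n(x,x')\le\sigma_n(x)+\sigma_n(x')$.

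Let $\dim_\delta(S)$ be the least $D\ge0$ such that every $S'\subseteq S$ supports a measure $n$ of mass at most $D/\delta^2$ with $\sigma_n\le\delta$ on $S'$. It vanishes if $S$ is empty or $\delta\ge1$.

**Lemma 4 (layered designs).** *Let $x_0$ minimize $B$. Put $b=B(x_0)$ and $Z_\delta=\{x\ne x_0:B(x)\le4T\delta\}$. If $B(x)\ge\sqrt{8T}$ for all $x\ne x_0$ and*

$$\sum_{\delta\in2^{\mathbb Z}}\frac{\dim_\delta(Z_\delta)}{\delta}\le\frac b8,\tag{9}$$

*then $B$ is verifiable.*

*Proof.* Fix $f$ and let $\varepsilon=\Delta_f+B/T$. The *cost* of a measure $n$ is $\sum_zn(z)\Delta_f(z)$.

On each layer $\{x\ne x_0:2\delta\le\varepsilon(x)<4\delta\}\subseteq Z_\delta$, place the measure from the definition of $\dim_\delta$. This gives $\sigma_n(x)\le\varepsilon(x)/2$ for $x\ne x_0$. Gaps in a layer are below $4\delta$, so by (9) the total cost is at most $b/2\le\frac T2\min\varepsilon$. A nonempty layer has $\delta\ge b/(4T)$, so the total mass is at most $T/2$.

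Add mass $\rho^{-2}\le T/2$ at $x_0$, where $\rho=\max\{\varepsilon(x_0),\sqrt{2/T}\}$. Then $\sigma_n(x_0)\le\rho\le\varepsilon(x_0)+\varepsilon(x)/2$ for every $x\ne x_0$. The added cost is at most $\frac T2\varepsilon(x_0)$. It is also at most $1/\rho\le\sqrt{T/2}\le\frac T2\varepsilon(x)$ for $x\ne x_0$.

Bring the total mass to $T$ by adding mass at a maximizer of $f$. Then $p=n/T$ satisfies (2). ∎

Since $B\ge1$, the sum in (9) has at most $\log_2(4T)$ nonzero terms.

For a kernel, let $\gamma(S)=\max_p\log\det(I+T\Sigma_p)$, where $p$ ranges over distributions on $S$. This is twice the maximum information gain of $S$, with fractional designs allowed.

**Corollary 2 (localized information gain).** *For any kernel, any belief $\pi$ and any $\eta\ge1$, put*

$$B_0(x)=\eta+\frac T\eta\Big(1+\gamma\big(\{z:\pi(z)\ge\pi(x)\}\big)\Big).$$

*Then $CL\,B_0$ is achievable, for a universal $C$.*

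*Proof.* We use the argument of Kiefer and Wolfowitz (1960). Let $S'\subseteq S$ and $0<M\le T$. Let $p$ maximize $\log\det V$ over distributions on $S'$, where $V=I+M\Sigma_p$. First-order optimality and the inequality $u/(1+u)\le\log(1+u)$ give, for $x\in S'$,

$$\sigma_{Mp}(x)^2=\phi(x)^\top V^{-1}\phi(x)\le\operatorname{tr}(V^{-1}\Sigma_p)\le\gamma(S)/M.\tag{10}$$

Hence $\dim_\delta(S)\le\gamma(S)$ whenever $\gamma(S)\le T\delta^2$.

Take $B=\lambda B_0$ with $\lambda^2=32\log_2(4T)$. Then $b\ge\lambda\eta$ and $B\ge\sqrt{8T}$. If $Z_\delta$ is nonempty, apply $B(z)\le4T\delta$ to its member $z$ of smallest belief. This gives $\gamma(Z_\delta)\le4\eta\delta/\lambda$ and $\delta\ge\lambda\eta/(4T)$, and so $\gamma(Z_\delta)\le16T\delta^2/\lambda^2\le T\delta^2$.

The sum in (9) is thus at most $4\eta\log_2(4T)/\lambda=\lambda\eta/8$. Apply Lemma 4 and Theorem 1(b), noting that $\lambda=O(\sqrt L)$ and $\lambda=O(B_0)$. ∎

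### A.3 Matérn kernels

In this subsection $\mathcal X\subset[0,1]^d$, and $k$ is a Matérn kernel of smoothness $\nu>0$. Constants may depend on $\nu$, $d$ and the kernel parameters.

The RKHS of $k$ on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm. The norm of a function on $\mathcal X$ is the least norm of an extension (Wendland, 2005, Chapter 10).

**Lemma 5 (local dimension).** *For $S\subseteq\mathcal X$ and $0<\delta<1$, we have $\dim_\delta(S)\le C\,\mathcal N(S,\delta^{1/\nu})$.*

*Proof.* Let $\|g\|\le1$, extend $g$ with least norm, and split its Fourier transform at $|\omega|=1/\rho$. Put $q=\lfloor\nu\rfloor+1$. By Cauchy–Schwarz, the high-frequency part is bounded by $C\rho^\nu$, and the order-$q$ derivatives of the low-frequency part are bounded by $C\rho^{\nu-q}$. By Taylor's theorem, on any ball of radius $\rho$, the function $g$ is within $C\rho^\nu$ of a polynomial of degree less than $q$.

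Let $U\subseteq\mathcal X$ be a nonempty subset of such a ball. The restrictions of these polynomials to $U$ form a space of dimension $J\le C$. Choose $z_1,\dots,z_J\in U$ maximizing the absolute determinant of the evaluation matrix of a basis. Cramer's rule gives $|P(x)|\le\sum_i|P(z_i)|$ for every such polynomial $P$ and every $x\in U$. Therefore

$$|g(x)|\le\sum_i|g(z_i)|+C'\rho^\nu\qquad(x\in U).$$

Choose $\rho$ with $C'\rho^\nu=\delta/2$, and place mass $4J/\delta^2$ at each $z_i$. Then $\sigma_n\le\delta$ on $U$, by Cauchy–Schwarz. Any subset of $S$ is covered by $C\mathcal N(S,\delta^{1/\nu})$ balls of this radius, and we add their designs. ∎

**Theorem 2 (Matérn frontier).** *Let $B\ge1$ have minimum $b=B(x_0)$.*

*(a) Suppose a policy has $\mathbb E_fR_T(x;f)\le B(x)$ whenever $x$ is the unique maximizer of $f\in\mathcal F$. Then the budget $CB$ satisfies (5).*

*(b) Suppose $B$ satisfies (5), $b\ge L$, and $bB(x)\ge T$ for all $x\ne x_0$. Then $CL\,B$ is achievable.*

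The last hypothesis of (b) is automatic when $b\ge\sqrt T$.

*Proof.* (a) Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in the open ball of radius $1/4$ and equals $1$ only at the origin. For $\rho\le1$, Sobolev scaling shows that $\chi_z=\chi((\cdot-z)/\rho)$ has norm at most $C_\chi\rho^{-\nu}$, with $C_\chi\ge1$.

Put $\lambda=24C_\chi$. For $u\in[b,T/\lambda]$, set

$$\rho=(\lambda u/T)^{1/\nu},\qquad \delta=\rho^\nu/(3C_\chi)=8u/T.$$

Take $K$ points of $\{B\le u\}$ at pairwise distance at least $\rho$. At most one is at distance less than $\rho/2$ from $x_0$. Discard it and call the others $z_i$. The open balls of radius $\rho/4$ around $x_0$ and the $z_i$ are disjoint. The functions

$$f_0=\delta\chi_{x_0},\qquad f_i=f_0+2\delta\chi_{z_i}$$

lie in $\mathcal F$ and have unique maximizers $x_0$ and $z_i$.

Let $N_i$ count the queries in the ball around $z_i$. The hypothesis gives

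$$\delta\sum_i\mathbb E_0N_i\le b\le u,\qquad \delta\,\mathbb E_i(T-N_i)\le u.$$

By Markov's inequality, the event $\{N_i>T/2\}$ has probability at most $1/4$ under $f_0$ and at least $3/4$ under $f_i$. Pinsker's inequality then gives

$$\tfrac12\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le2\delta^2\,\mathbb E_0N_i.$$

Summing over $i$ yields $K-1\le4b\delta=32bu/T\le(\lambda b)(\lambda u)/T$. This is (5) for $\lambda B$ at level $\lambda u$.

(b) We apply Lemma 4 to $\lambda B$ with $\lambda\ge4$. For $x\ne x_0$ we have $B(x)\ge\max\{b,T/b\}\ge\sqrt T$, so its first hypothesis holds.

Let $\delta<1$ have $Z_\delta\ne\emptyset$, and put $u=4T\delta/\lambda$. Then $b\le u\le T\delta$ and $bu\ge T$. Lemma 5 and (5) give

$$\dim_\delta(Z_\delta)\le C\,\mathcal N\big(\{B\le u\},(u/T)^{1/\nu}\big)\le2Cbu/T=8Cb\delta/\lambda.$$

So (9) holds for $\lambda B$ once $\lambda^2\ge64C\log_2(4T)$. Theorem 1(b) finishes the proof. ∎

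**Corollary 3 (price of trust).** *Let $\mathcal X=\{0,1/J,\dots,1\}^d$ with $T^{1/\nu}\le J\le T^{O(1)}$. Let $A$ be the set of grid points in an axis-parallel cube of volume $v\ge0$ whose corners lie on the grid. Put $R_0=T^{(\nu+d)/(2\nu+d)}$.*

*(a) Suppose a policy has expected regret at most $b$ whenever $A$ contains a maximizer, and at most $r$ always, where $1\le b\le r$. Then*

$$r\ge c\,Tb^{-\nu/(\nu+d)},\qquad \max\{b,\sqrt T\}\ge c\,v^{\nu/(2\nu+d)}R_0.$$

*(b) Let $L\le b\le R_0$ and $r=Tb^{-\nu/(\nu+d)}$. Suppose that $A$ is a single point, or that $b\ge\max\{\sqrt T,v^{\nu/(2\nu+d)}R_0\}$. Then a budget of $O(b\log T)$ on $A$ and $O(r\log T)$ elsewhere is achievable.*

*Proof.* Let $B=b$ on $A$ and $B=r$ elsewhere. For $T^{-1/\nu}\le\rho\le1$,

$$\mathcal N(A,\rho)\asymp1+v\rho^{-d},\qquad \mathcal N(\mathcal X,\rho)\asymp\rho^{-d}.$$

(a) By Theorem 2(a), $CB$ satisfies (5). At the levels $Cr$ and $Cb$, this gives

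$$(T/r)^{d/\nu}\le C'(1+br/T),\qquad v(T/b)^{d/\nu}\le C'(1+b^2/T).$$

These imply the two claims. If either level exceeds $T$, the corresponding claim is immediate.

(b) We have $b\le r\le T$ and $(T/r)^{d/\nu}=br/T\ge1$. If $A$ is not a single point, then also $1+v(T/b)^{d/\nu}\le2b^2/T$. A constant multiple of $B$ therefore satisfies all the hypotheses of Theorem 2(b). ∎

Substituting $b=R_0/g$ gives $r=R_0\,g^{\nu/(\nu+d)}$, as stated in Section 4.2.

### A.4 Sharpness and dependence on the kernel

**Proposition 1 (the gap is sharp).** *The factor $\sqrt L$ in Theorem 1(b) cannot be replaced by $o(\sqrt L)$, even for constant budgets $B\ge L$.*

*Proof.* Take the linear kernel on $\mathcal X=\{\pm D^{-1/2}\}^D$, with $T=D^2$. Then $L=\Theta(D)$. The trace in (10) is at most $D/M$ for every $M>0$, so $\dim_\delta(\mathcal X)\le D$. For the constant budget $b=8\sqrt{DT}$, the sum in (9) is at most $8DT/b=b/8$. This budget is therefore verifiable.

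Lattimore and Szepesvári (2020, Theorem 24.1) consider linear bandits with actions in $[-1,1]^D$ and unit Gaussian noise. They show that every policy has expected regret at least $cD\sqrt T$ for some parameter in $\{\pm T^{-1/2}\}^D$, with $c>0$ universal. This applies in particular to policies that query only vertices. After rescaling the actions to $\mathcal X$, these objectives have norm $D/\sqrt T=1$. So every achievable constant budget is at least $cD\sqrt T=\Omega(\sqrt L\,b)$. ∎

**Proposition 2 (dimension does not determine the frontier).**

*(a) Take the identity kernel on $D+1$ candidates. Let $B(x_0)=b$ and $B=r$ elsewhere, with $1\le b\le r\le T/6$. If $B$ is verifiable, then $br\ge DT/12$.*

*(b) Take the linear kernel on $\{0,\pm e_1,\dots,\pm e_D\}$. The budget equal to $1$ at the origin and $\sqrt{DT}$ elsewhere is verifiable.*

*Proof.* (a) Apply (2) to $f=\delta\mathbf 1_{\{x_0\}}$ with $\delta=r/T$. The first inequality gives a candidate $z\ne x_0$ with $Tp(z)\le b/(D\delta)$. The second gives $(1+Tp(z))^{-1/2}\le3\delta$. Since $\delta\le1/6$, we get $Tp(z)\ge1/(12\delta^2)$, and the claim follows.

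(b) Given $f$, choose $z_i\in\{\pm e_i\}$ with $f(z_i)\ge0$. Put mass $\varepsilon(z_i)^{-2}\le T/D$ on each $z_i$, and bring the total to $T$ by adding mass at the best $z_i$. Then $\sigma_n(0)=0$ and $\sigma_n(\pm e_i)\le\varepsilon(z_i)\le\varepsilon(\pm e_i)$, which gives the second inequality of (2).

The cost is at most $\sum_i1/\varepsilon(z_i)\le\sqrt{DT}$, which gives the first inequality for $x\ne0$. It also holds at the origin, because $f(n/T)\ge0=f(0)$. ∎
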